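# A Cubic Barrier for Frozen Confidence Bonuses with Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic linear bandit algorithms rely on a bonus that dominates the elliptical width of an action. The anti-concentrated confidence bounds (ACB) of Ash et al. obtain one from a small ensemble of random-target regressors. When the actions are fixed, this ensemble can stay frozen between re-randomizations. We determine how long a frozen bonus can remain optimistic when actions are chosen in response to its earlier values. Suppose the bonus is stored in $Md$ bits and overestimates the width of each fixed action by at most a factor $\kappa$. We assume that $M$ is between roughly logarithmic and $d/\log(d\kappa)$, that $\kappa$ exceeds an absolute constant, and that the condition number may be a large polynomial in $d\kappa$. Against unbounded adversaries, the best such bonus survives
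$$\tilde\Theta\big(\min\{\kappa^2M^2,\ M^3\}\big)$$
queries with constant probability. The impossibility result covers every architecture, linear or not. The matching construction combines two ACB ensembles with unequal weights.

## 1 Introduction

An exploration bonus is useful when it is large on unfamiliar actions and small on familiar ones. In linear bandits, familiarity is measured by the elliptical width $\sqrt{x^\top\Sigma^{-1}x}$, where $\Sigma$ is the regularized covariance of past actions. LinUCB computes this quantity exactly, and stores a $d\times d$ matrix in order to do so.

Ash et al. (2022) replace the matrix by $M$ regressors fitted to Gaussian noise. Their analysis places the resulting bonus between two multiples of the width. For general linear bandits, it needs the offered actions to be independent of the regressors. One can ensure this by redrawing all targets in every round, which is expensive. Their lazy algorithm redraws only $\tilde O(d)$ times and keeps the ensemble frozen in between, but it assumes a fixed action set.

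Without that assumption, the actions offered next can depend on the bonuses used so far. An ensemble with $M<d$ has a kernel, and an environment can gradually find it. Adding privacy noise is a standard way to delay such a failure for about $M^2$ queries. We ask whether another way of reading the ensemble, or a different model of the same size, can last longer.

### 1.1 Our contributions

First, we prove a lower bound for all frozen bonuses with $Md$ bits, where $M\lesssim d/\log(d\kappa)$. On a polynomially conditioned instance, every such bonus behaves like a function of $O(M)$ linear measurements. Two attacks then break its optimism, using $O(\kappa^2M^2)$ and $\tilde O(M^3)$ queries. The second attack is computationally unbounded, and its length depends only logarithmically on $\kappa$.

Second, we match both bounds up to logarithmic factors. We give one ACB ensemble a large weight and another a small weight. The adversary can defeat the first, but only near a low-dimensional subspace, and the second remains accurate there. This also extends lazy ACB to adaptive action sets.

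The lower bound concerns optimism of the bonus. It is not a regret lower bound, and it does not cover bonuses that keep training between re-randomizations.

### 1.2 Related work

**Linear bandits.** Perturbed regressions are also used for exploration by Kveton et al. (2019) and Ishfaq et al. (2021). Janz et al. (2026) show that ensemble sampling on the unit ball can have linear regret with $d/2$ models. Hwang and Oh (2026) study ensembles refreshed in epochs. These works analyze particular algorithms.

**Adaptive queries to sketches.** Hardt and Woodruff (2013) break linear $\ell_2$ sketches with polynomially many queries. Hassidim et al. (2020) use differential privacy to answer about $M^2$ queries from $M$ copies of a sketch. Ahmadian et al. (2025) and Cohen and Stemmer (2026) attack linear $\ell_2$ sketches at this quadratic scale. Our first attack uses signal-plus-noise probes like theirs, and we claim no novelty for it when the sketch is linear and $\kappa$ is constant. Our construction passes the quadratic scale by letting $\kappa$ grow.

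The analysis of the construction borrows the information-theoretic treatment of adaptivity of Russo and Zou (2016) and Feldman and Steinke (2018). Its narrow hidden region, which must be located before anything else is learned, resembles the one in Rajaraman's (2026) lower bound for bandit convex optimization.

**General summaries.** Andoni et al. (2016) separate summaries of a quadratic form that are correct for each query from those correct for all queries. Kaplan et al. (2021) prove an adaptive memory lower bound for a purpose-built streaming problem. Our reduction to linear measurements follows the idea of retaining large Fourier coefficients, used in other models by Kannan et al. (2018) and Hosseini et al. (2019).

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\Pi_K$ for projection onto a subspace $K$, and $c,C$ for positive absolute constants. With unit regularization, features of norm at most one, and fewer than $T$ past rounds, the covariance satisfies
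$$I\preceq\Sigma\preceq TI. \tag{1}$$
Conversely, every such matrix comes from a history of at most $dT$ rounds. Let $\mathrm{wid}(x)=\sqrt{x^\top\Sigma^{-1}x}$.

A **frozen bonus with $S$ bits** has a private random string $\varrho$, of unlimited length and free of charge. From $\Sigma$ and $\varrho$ it computes a summary $\sigma\in\{0,1\}^S$. It answers its $t$-th query $x\in\mathbb R^d$ with a value $b_t(x)$, which may be any measurable function of $(t,\sigma,\varrho,x)$. Thus it can use fresh noise and switch models on a schedule, but it cannot record queries. We measure it in two ways.

- It has **slack $\kappa\ge1$** if $\Pr[b_t(x)\le\kappa\,\mathrm{wid}(x)]\ge0.9$ for every $\Sigma$ satisfying (1), every $t$, and every fixed $x$.
- It **survives $Q$ queries** if $\Pr[b_t(x_t)\ge \mathrm{wid}(x_t)\text{ for all }t\le Q]\ge0.9$ for every such $\Sigma$ and every adversary. The adversary knows $\Sigma$ and the earlier answers, but not $\sigma$ or $\varrho$.

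Allowing queries of any length loses nothing, since a bonus on any sphere extends to $\mathbb R^d$ by homogeneity. The encoder may also inspect the history: for the lower bound, fix one history for each $\Sigma$.

## 3 Limits of frozen bonuses for linear bandits

Our first result depends on the bonus only through its size and slack.

**Theorem 1 (Lower bound for every architecture).** *Let $\ell=\log(d\kappa)$ and $M=S/d$, with $d\ge2$. Suppose $d\le S\le cd^2/\ell$ and $T\ge(d\kappa)^{50}$. Then no frozen bonus with $S$ bits and slack $\kappa$ survives*
$$C\min\{\kappa^2M^2,\ M^3\ell^3\}$$
*queries. The adversary needs only to see whether each answer exceeds one fixed threshold.*

Restrictions of this kind on $S$ and $T$ are necessary. With $O(d^2\log(dT))$ bits one can store $\Sigma$ accurately and survive forever. The bonus $|x|$ also survives forever, with slack $\sqrt T$.

The proof is in Appendix A. The hard covariance has small width along a random subspace. Each query is a fresh point of that subspace plus a small offset $y$. After averaging over the fresh point, the response can have a high Fourier frequency in $y$ only if the summary contains about $d$ bits describing the corresponding normal vector. The response therefore depends on $y$ essentially through a hidden subspace $K$ of dimension $O(M)$.

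For the cubic attack, we choose the covariance of $y$ to maximize its log-volume, less a penalty for large bonuses. At the maximizer, the predicted response is equally sensitive in all whitened directions. The actual response ignores most directions. This discrepancy reveals $\tilde\Omega(1/M)$ nats about $K$ per query, and $K$ has only $\tilde O(M^2)$ nats of entropy.

The failure persists if the queried actions are added to the covariance. Apply the theorem to twice the bonus, using queries rescaled to length $Q^{-1/2}$. All the queries together then increase $\Sigma$ by at most a factor of two.

## 4 Extending ACB to adaptive actions

An ACB regressor, including its warm-start targets, has distribution $\mathcal N(0,\Sigma^{-1})$. Algorithm 1 trains these regressors as usual and changes how they are read. Let $C_0=3\cdot10^5$. We have not optimized constants.

> **Algorithm 1: Two-scale ACB**
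>
> **Parameters:** number of pairs $M$, weight $\gamma\in[1,\sqrt M]$, noise level $s=c/\sqrt{\log(MT)}$.
>
> 1. Fit and freeze independent ACB regressors $u_1,v_1,\dots,u_M,v_M$.
> 2. Given a query with $|x|=1$, visit the levels $r=\gamma,\gamma/2,\gamma/4,\dots$ while $C_0r\ge T^{-1/2}$.
> 3. At level $r$, compute
> $$F(x,r)=\frac1M\sum_{j=1}^M\min\Big\{1,\ \frac{\gamma|\langle u_j,x\rangle|+|\langle v_j,x\rangle|}{r}\Big\}.$$
> Add fresh $\mathcal N(0,s^2)$ noise. If the result is at least $1/2$, the test *fires*: return $C_0r$.
> 4. If no test fires, return $0$. Extend to other lengths by homogeneity.

**Theorem 2 (Lifetime of two-scale ACB).** *Let $M\ge C$ and $Q\le c\gamma^2M^2/\log^2(MT)$. Algorithm 1 can be stored in $O(Md\log(dMT))$ bits and has slack $C\gamma$. Against any adversary, with probability at least $0.9$,*
$$\mathrm{wid}(x_t)\le b_t(x_t)\le C\gamma^2\,\mathrm{wid}(x_t)\qquad\text{for all }t\le Q.$$

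Take $\Theta(S/(d\log T))$ pairs and the largest weight that the slack and the ensemble size allow. Theorems 1 and 2 then match.

**Corollary 3 (Optimal lifetime).** *Suppose $\kappa\ge C$, $T\ge(d\kappa)^{50}$ and $Cd\log T\le S\le cd^2/\log(d\kappa)$. Up to powers of $\log T$, the largest number of queries survived by an $S$-bit frozen bonus with slack $\kappa$ is*
$$\min\{\kappa^2(S/d)^2,\ (S/d)^3\}.$$

The proof of Theorem 2 treats the whitened query as an arbitrary vector. At $\gamma=\sqrt M$, it therefore also gives a linear sketch with $2M$ rows that approximates Euclidean norms, in a polynomial range, within a factor $O(M)$ for $\tilde\Omega(M^3)$ adaptive queries.

**Corollary 4 (Lazy ACB with adaptive action sets).** *Consider a linear bandit whose parameter and features have norm at most one, with $1$-subgaussian noise and adaptively chosen sets of at most $A$ actions. Let $M\ge C$, $1\le\gamma\le\sqrt M$ and $A\le c\gamma^2M^2/\log^2(MT)$. Using $O(M\log(T/\delta))$ regressors, one obtains, with probability $1-\delta$, regret $\tilde O(\gamma^2d\sqrt T)$ and*
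$$\tilde O\big(\gamma^4d+AT/(\gamma^2M^2)\big)$$
*re-randomizations.*

Theorem 2 and Corollary 4 are proved in Appendix B.

## 5 Conclusion

In the range of Corollary 3, random-target ensembles are, up to logarithms, the longest-lived frozen bonuses of their size. Slack extends their lifetime quadratically until $\kappa\approx\sqrt M$. Beyond that point it buys only logarithmic factors.

Two questions remain. If an overestimate of at most $D$ is required on adaptive queries too, our bounds place the lifetime between $M^2\min\{D,M\}$ and $M^2\min\{D^2,M\}$, up to logarithms. These agree for constant $D$ and for $D\ge M$, but not in between. We also do not know the lifetime of bonuses that rewrite their memory after every query.

## A Proof of the lower bound

Taking $c$ small in Theorem 1 forces $d$ to be large. Set
$$n=\lceil d/2\rceil,\quad k=\lceil 8S/n\rceil,\quad m=20k,\quad \zeta=(d\kappa)^{-10},\quad \nu=\zeta^2,\quad h=20\kappa\nu\sqrt m.$$
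Then $m=O(M)$, and $m\ell/n$ is as small a constant as we need. Both attacks use $Q\le e^{O(\ell)}$ queries.

**The instance.** Queries have the form $(a,z)\in\mathbb R^n\times\mathbb R^m$, padded with zeros. Draw $B\in\mathbb R^{m\times n}$ with independent standard Gaussian entries. If $\|B\|_F\le d$, define $\Sigma$ by
$$(2d\cdot\mathrm{wid}(a,z))^2=|z-Ba|^2+\nu^2|a|^2/n, \tag{2}$$
with $\Sigma$ equal to the identity on the unused coordinates. The right side lies between $\nu^2|(a,z)|^2/(4d^3)$ and $4d^2|(a,z)|^2$. Hence $I\preceq\Sigma\preceq16d^5\nu^{-2}I\preceq TI$. If $\|B\|_F>d$, set $\Sigma=I$.

**Probes.** A *probe at $y\in\mathbb R^m$* is the query $(a,Ba+y+\nu\xi)$, with fresh standard Gaussian vectors $a$ and $\xi$. Its *response* is
$$f_{\sigma,t}(a,z)=\mathbf 1\{2d\,b_t(a,z)>h\}.$$
Given $B$, $\varrho$ and $\sigma$, the response has mean
$$p_{\sigma,t}(y)=\mathbb E_{a,\xi}\,f_{\sigma,t}(a,Ba+y+\nu\xi).$$
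This is a Gaussian smoothing of a $[0,1]$-valued function, so it is $1/\nu$-Lipschitz.

### A.1 Useful lemmas

**Lemma 5 (Linearization).** *Fix $\varrho$. With probability at least $0.99$ over $B$, we have $\|B\|_F\le d$, and for every $\sigma$ there is a subspace $K\subset\mathbb R^m$ of dimension less than $k$ such that*
$$|p_{\sigma,t}(y)-p_{\sigma,t}(\Pi_Ky)|\le2|y|+6\zeta\qquad\text{for all }t\le Q,\ y\in\mathbb R^m. \tag{3}$$
*Moreover, $K$ belongs to a fixed family of $e^{O(km\ell)}$ subspaces.*

*Proof.* Markov's inequality gives $\Pr[\|B\|_F>d]\le mn/d^2\le0.005$.

*Fourier expansion.* Let $R=2d/\zeta$. Extend $f_{\sigma,t}(a,\cdot)$ periodically from $[-R,R)^m$, and let $\tilde p_{\sigma,t}$ be the resulting response mean. If $\|B\|_F\le d$ and $|y|\le1$, the vector $Ba+y+\nu\xi$ leaves the cube with probability at most $\zeta$. In that case $|p_{\sigma,t}(y)-\tilde p_{\sigma,t}(y)|\le\zeta$.

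For $\omega\in(\pi/R)\mathbb Z^m$, let $c_{\sigma,t,\omega}(a)$ be the Fourier coefficient of the periodic extension. It has modulus at most one. Define
$$\Phi_{\sigma,t,\omega}(w)=\mathbb E_a\big[c_{\sigma,t,\omega}(a)e^{i\langle w,a\rangle}\big],\qquad w\in\mathbb R^n.$$
These functions do not depend on $B$. We have the absolutely convergent expansion
$$\tilde p_{\sigma,t}(y)=\sum_\omega e^{-\nu^2|\omega|^2/2}\,\Phi_{\sigma,t,\omega}(B^\top\omega)\,e^{i\langle\omega,y\rangle}.$$

Let $\Omega$ consist of the frequencies with $|\omega|\le2\sqrt d/\nu$, so $|\Omega|=e^{O(m\ell)}$. The other frequencies contribute at most
$$e^{-d}\sum_\omega e^{-\nu^2|\omega|^2/4}\le e^{-d}(1+2R/\nu)^m\le\zeta.$$
Put $\theta=\zeta/|\Omega|$. Call $\omega\in\Omega$ *heavy for $(\sigma,t)$* if $|\Phi_{\sigma,t,\omega}(B^\top\omega)|\ge\theta$. Let $p^{\rm H}_{\sigma,t}$ be the sum of the heavy terms. It is within $2\zeta$ of $\tilde p_{\sigma,t}$ everywhere, so its modulus is at most $2$.

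*Few independent frequencies are heavy.* Let $\varphi$ be the standard Gaussian density on $\mathbb R^n$. Plancherel's theorem gives
$$\int|\Phi_{\sigma,t,\omega}|^2\le(2\pi)^n\int\varphi^2=\pi^{n/2}.$$
Thus the set $\{w:|\Phi_{\sigma,t,\omega}(w)|\ge\theta\}$ has volume at most $\pi^{n/2}\theta^{-2}$.

Fix $\sigma$, times $t_1,\dots,t_k$, and frequencies $\omega_1,\dots,\omega_k$, each at distance at least one from the span of its predecessors. Given the earlier vectors $B^\top\omega_j$, the vector $B^\top\omega_i$ is Gaussian with covariance at least $I_n$. Its density is therefore at most $(2\pi)^{-n/2}$. The probability that every $\omega_i$ is heavy for $(\sigma,t_i)$ is at most $(2^{-n/2}\theta^{-2})^k$. A union bound over all choices gives
$$2^S\big(Q|\Omega|\,\theta^{-2}2^{-n/2}\big)^k\le2^{S-nk/4}\le2^{-S}\le0.005.$$

*The subspace.* Suppose no such sequence exists. For each $\sigma$, greedily select frequencies that are heavy at some time and at distance at least one from the current span. The final span $K$ has fewer than $k$ generators from $\Omega$, and every heavy frequency is within distance one of it.

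Along a line with unit direction in $K^\perp$, the function $p^{\rm H}_{\sigma,t}$ has frequencies in $[-1,1]$. Bernstein's inequality says that the derivative of such an exponential sum is bounded by its supremum, which is at most $2$. This proves (3) for $|y|\le1$. For $|y|>1$, (3) is trivial. ∎

From now on, condition on the event of Lemma 5. Write $p_t$ and $K$ for the objects associated with the actual summary. They are functions of $(B,\varrho)$.

**Lemma 6 (Small and large probes).** *For standard Gaussian $g$ and every $t$, we have $\mathbb Ep_t(0)\le0.12$ and $\mathbb Ep_t(\nu g)\le0.12$. A probe at $|y|\ge2h$ has $2d\cdot\mathrm{wid}>h$, except with probability $1/400$.*

*Proof.* For a probe at $0$ or $\nu g$, the right side of (2) has mean at most $3m\nu^2$. It exceeds $(h/\kappa)^2=400m\nu^2$ with probability below $0.01$. Before conditioning, these probes are independent of $\varrho$ given $B$. The slack assumption therefore bounds the response mean by $0.11$, and conditioning raises this to at most $0.11/0.99$.

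For the last claim, (2) gives $2d\cdot\mathrm{wid}\ge|y|-\nu|\xi|$, and $\Pr[\nu|\xi|\ge h]\le1/400$. ∎

A large probe with response zero thus violates optimism, apart from the exception in Lemma 6. It suffices to produce a violation with conditional probability at least $0.18$. Averaging over $B$ then gives a fixed $\Sigma$ with failure probability above $0.1$.

### A.2 Query bounds

**An attack with $O(\kappa^2M^2)$ queries.** Draw a uniform unit vector $e\in\mathbb R^m$. Since $\mathbb E|\Pi_Ke|^2\le1/20$, the event $\mathcal E=\{|\Pi_Ke|^2\le1/2\}$ has probability at least $0.9$. On $\mathcal E$, define
$$u^*=\Pi_{K^\perp}e/|\Pi_{K^\perp}e|^2.$$
This vector lies in $\mathcal D=\{u:\langle u,e\rangle=1,\ |u|^2\le2\}$ and satisfies $|u^*-e|\le1$.

Start from $u_1=e$. At time $t$, draw $s_t$ uniformly from $[0,3h]$ and a standard Gaussian $g_t$. Probe at $y_t=s_tu_t+\nu g_t$, and observe the response $o_t$. Let $u_{t+1}$ be the projection of $u_t-o_tg_t/\sqrt{mQ}$ onto $\mathcal D$. Fix $(B,\varrho,e)$ in $\mathcal E$. Expanding $|u_{t+1}-u^*|^2$ and telescoping gives
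$$\sum_{t\le Q}\mathbb E[o_t\langle g_t,u_t-u^*\rangle]\le\sqrt{mQ}. \tag{4}$$

Let $\phi_t(s)=\mathbb E_g\,p_t(su_t+\nu g)$. Differentiating the Gaussian density gives $\nu\phi_t'(s)=\mathbb E_g[p_t(su_t+\nu g)\langle g,u_t\rangle]$. Hence, given the past,
$$\mathbb E[o_t\langle g_t,u_t\rangle]=\frac{\phi_t(3h)-\phi_t(0)}{60\kappa\sqrt m}.$$
The variable $\langle g_t,u^*\rangle$ is centered and independent of $\Pi_Ky_t$. Since $\mathbb E|y_t|^2\le\zeta^2/4$, (3) and Cauchy–Schwarz give $|\mathbb E[o_t\langle g_t,u^*\rangle]|\le10\zeta$.

Substitute these facts into (4), and use Lemma 6. For $Q=C\kappa^2m^2$,
$$\frac1Q\sum_{t\le Q}\mathbb E\phi_t(3h)\le\Pr[\mathcal E^c]+0.12+60\kappa\sqrt m\big(\sqrt{m/Q}+10\zeta\big)\le0.32.$$

The adversary interrupts this procedure at a uniformly random time $t$ and probes at $3hu_t+\nu g_t$. The response is zero with probability at least $0.68$. Since $|u_t|\ge1$, the offset has norm at least $2h$ except with probability $1/400$. Optimism therefore fails with probability above $0.6$.

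**An attack with $O(M^3\ell^3)$ queries.** Let $\mathcal H_t$ be the record of offsets and responses before time $t$. The adversary uses $B$ to form its queries, but chooses offsets from $\mathcal H_t$ alone. At time $t$, define
$$P(y)=\mathbb E[p_t(y)\mid\mathcal H_t],\qquad P_K(y)=\mathbb E[p_t(y)\mid\mathcal H_t,K].$$
Both are $1/\nu$-Lipschitz, and $P_K$ satisfies (3). The adversary follows the first applicable rule.

1. *Wait.* If $P(0)>1/2$, probe at zero and ignore the response.
2. *Strike.* If $P(y)<3/4$ for some $|y|\ge2h$, probe there and stop.
3. *Learn.* Otherwise, probe at $y\sim\mathcal N(0,\Gamma)$, with $\Gamma$ chosen as follows.

Put $\lambda_0=\nu^2/(100m)$, $\lambda_1=(100h)^2$ and $\mu=20m\log(\lambda_1/\lambda_0)=O(m\ell)$. Choose $\Gamma$ to maximize
$$\Psi(\Gamma)=\log\det\Gamma-\mu\,\mathbb E_gP(\Gamma^{1/2}g)\qquad\text{over }0\prec\Gamma\preceq\lambda_1I.$$
A maximizer exists, because $\Psi$ is continuous and tends to $-\infty$ at singular matrices.

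We claim that the maximizer is interior. Rule 1 did not apply, so Lipschitz continuity gives
$$\Psi(\lambda_0I)\ge m\log\lambda_0-0.6\mu.$$
If $\Gamma$ has eigenvalue $\lambda_1$, then $|\Gamma^{1/2}g|\ge2h$ with probability at least $0.98$. Rule 2 did not apply, so
$$\Psi(\Gamma)\le m\log\lambda_1-0.7\mu<\Psi(\lambda_0I).$$

Let $H$ be any orthogonal projector, of rank $m'$. Differentiate $\Psi$ along $\Gamma^{1/2}(I+sH)\Gamma^{1/2}$ at $s=0$. Stationarity gives
$$\mathbb E_g\big[P(y)(|Hg|^2-m')\big]=2m'/\mu,\qquad y=\Gamma^{1/2}g. \tag{5}$$

For each possible $K$, take $H$ to project onto $\Gamma^{-1/2}K^\perp$, so $m'\ge0.95m$. Then $\Pi_Ky$ depends only on $(I-H)g$, which is independent of $Hg$. Consequently,
$$\mathbb E_g\big[P_K(\Pi_Ky)(|Hg|^2-m')\big]=0.$$
Subtract this from (5) and apply Cauchy–Schwarz, using $\mathrm{Var}|Hg|^2=2m'$. Then apply (3), using $\mathbb E|y|^2\le m\lambda_1\le\zeta^2/4$. We obtain
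$$\big(\mathbb E_g(P(y)-P_K(y))^2\big)^{1/2}\ge\sqrt{2m'}/\mu-7\zeta\ge\sqrt m/\mu.$$

Given $\mathcal H_t$, the offset is independent of $(B,\varrho)$. By Pinsker's inequality, a learning step therefore carries at least $2m/\mu^2$ nats of conditional mutual information about $K$. The entropy of $K$ is $O(km\ell)$. By the chain rule, the expected number of learning steps is
$$O(k\ell\mu^2)=O(M^3\ell^3).$$

Take $Q$ to be $100$ times this bound. Lemma 6 and Markov's inequality bound the expected number of waiting steps by $0.24Q$. If there is no strike, all $Q$ steps are waiting or learning steps, so this has probability at most $0.25$. A strike receives response zero with probability at least $1/4$. Optimism therefore fails with probability at least $0.75/4-1/400>0.18$.

Together, the two attacks prove Theorem 1. ∎

## B Two-scale ACB

We first treat exact regressors. After whitening, $u_j$ and $v_j$ are standard Gaussian, and the width of a normalized query is its Euclidean norm $|x|\in[T^{-1/2},1]$. Write $U=(u_j)$ and $V=(v_j)$.

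Fix the adversary's coins, and show it the noisy value of every test. Let $\tau$ be the resulting transcript. It determines all tested pairs $(x_i,r_i)$. There are at most $N=O(Q\log(MT))$ tests, and we pad to exactly $N$ using zero queries. Define
$$\varepsilon=\frac{200^2N}{2s^2\gamma^2M^2}.$$
The constants can be chosen so that all test noises have magnitude at most $0.1$ with probability $0.99$, and so that $\varepsilon$ is any desired small constant.

For the analysis, maintain a subspace $E$, initially zero. Just before test $i$, add $x_i$ to $E$ if
$$\mathrm{dist}(x_i,E)>200r_i/\gamma.$$
Call this an *exposure*. Exposures are determined by the preceding transcript. At every test we then have
$$x_i=\Pi_Ex_i+x_i^\perp,\qquad|x_i^\perp|\le200r_i/\gamma. \tag{6}$$

Let $J=\lfloor c_0M\rfloor$ for a small absolute constant $c_0$. By adding unused coordinates, assume $d\ge J$. Let $q_1,\dots,q_J$ be the Gram–Schmidt vectors of the first $J$ exposures. If there are fewer exposures, complete the list at the end as a function of $\tau$. Define $G\in\mathbb R^{M\times J}$ by $G_{jl}=\langle v_j,q_l\rangle$.

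### B.1 Useful lemmas

We use two standard consequences of the variational formula for relative entropy. For laws $\mathsf P,\mathsf P'$ and an event $\mathcal A$,
$$\mathsf P(\mathcal A)\le\frac{\mathrm{KL}(\mathsf P\|\mathsf P')+\log2}{\log(1/\mathsf P'(\mathcal A))}. \tag{7}$$
If the law of $Z\in\mathbb R^p$ under $\mathsf P'$ is standard Gaussian, or a mixture of that law and zero, then $\mathbb E_{\mathsf P'}e^{|Z|^2/4}\le2^{p/2}$. Hence
$$\mathbb E_{\mathsf P}|Z|^2\le4\,\mathrm{KL}(\mathsf P\|\mathsf P')+2p. \tag{8}$$

**Lemma 7 (Few exposures).** *We have $I(U,V;\tau)\le\varepsilon\gamma^2M$. The probability that all noises have magnitude at most $0.1$ and at least $J$ exposures occur is at most $0.01$.*

*Proof.* Deleting term $j$ changes each test mean by at most $1/M$. Given the other pairs, the information in $\tau$ about $(u_j,v_j)$ is therefore at most $N/(2s^2M^2)$. The pairs are independent, so $I(U,V;\tau)$ is at most the sum of these conditional informations. This gives the first claim.

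There is no exposure at the top level $r=\gamma$. An exposure at level $r$ thus follows a test at level $2r$ that did not fire. If the noises are small, then $F(x,2r)<0.6$. At least $0.4M$ indices must then satisfy
$$|\langle u_j,x\rangle|<2r/\gamma<\mathrm{dist}(x,E)/100,$$
where $E$ is the subspace before the exposure.

Suppose instead that $U$ is independent of $\tau$. Given its restriction to $E$, each index satisfies this inequality independently, with probability at most $0.01$. At least $0.4M$ do so with probability at most $2^M(0.01)^{0.4M}\le e^{-M}$. This happens at each of the first $J$ exposures with probability at most $e^{-MJ}$.

By (7) and $\gamma^2\le M$, the true probability is at most $(\varepsilon M^2+\log2)/(MJ)\le0.01$. ∎

Let $\mathsf P$ be the law of $(U,V,\tau)$. Let $\mathsf P_j$ be the law when every test uses $\langle v_j,\Pi_Ex_i\rangle$ in place of $\langle v_j,x_i\rangle$.

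Under $\mathsf P_j$, the transcript uses $v_j$ only through its exposed coordinates. Induction over the tests therefore gives the following property.

> (∗) Under $\mathsf P_j$, given $U$, the other rows $V_{-j}$, the transcript so far and $\Pi_Ev_j$, the component of $v_j$ in $E^\perp$ is standard Gaussian.

**Lemma 8 (The second ensemble stays hidden).** *For every $j$, $\mathrm{KL}(\mathsf P\|\mathsf P_j)\le4\varepsilon$. With probability at least $0.99$, every unit $z\in\mathbb R^J$ has $|(Gz)_j|\ge0.1$ for at least $0.8M$ indices $j$.*

*Proof.* Let $D_j=\mathrm{KL}(\mathsf P\|\mathsf P_j)$, which is finite because the test means are bounded. Let $e_i$ be the unit vector along $x_i^\perp$, or zero if $x_i^\perp=0$. By (6), the two means of test $i$ differ by at most $200|\langle v_j,e_i\rangle|/(\gamma M)$. The chain rule, (∗) and (8) give
$$D_j\le\frac{\varepsilon}{N}\sum_{i\le N}\mathbb E_{\mathsf P}\langle v_j,e_i\rangle^2\le\varepsilon(4D_j+2).$$
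For $\varepsilon\le1/8$, this implies $D_j\le4\varepsilon$.

Let $\tau_l$ be the transcript at the moment $q_l$ is defined. Let $D_{jl}$ be the expected relative entropy, with respect to $\mathcal N(0,1)$, of $G_{jl}$ given
$$(U,\ V_{-j},\ \tau_l,\ G_{j1},\dots,G_{j,l-1}). \tag{9}$$
Given $U$ and $V_{-j}$, list the test values and the entries of row $j$ in chronological order. The chain rule and (∗) give $\sum_lD_{jl}\le D_j$.

Now list the entries of $G$ column by column. All entries preceding $G_{jl}$ are functions of (9). By the chain rule and convexity, the relative entropy of $G$ with respect to a standard Gaussian matrix is at most
$$\sum_{j,l}D_{jl}\le4\varepsilon M.$$

Each slab $\{g:|\langle g,z\rangle|<0.1\}$ with $|z|=1$ has Gaussian measure below $0.08$. These slabs have VC dimension $O(J)$. For small $c_0$, VC uniform convergence shows that no slab contains more than $0.2M$ of $M$ independent Gaussian rows, except with probability $e^{-cM}$. By (7), the failure probability for $G$ is at most $(4\varepsilon M+\log2)/(cM)\le0.01$. ∎

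### B.2 Lifetime bound

*Proof of Theorem 2.*

**Optimism.** The *critical level* of a query $x$ is the smallest level with $C_0r\ge|x|$. It exists and satisfies $C_0r<2|x|$. Optimism fails only if some critical test is reached and does not fire.

Let $e^*$ be the vector $e_i$ of the first such test, or zero if there is none. That test is identified before any further exposure. Hence (∗), (8) and Lemma 8 give
$$\mathbb E_{\mathsf P}\langle v_j,e^*\rangle^2\le16\varepsilon+2\le4.$$
With probability at least $0.99$, we therefore have $\sum_j\langle v_j,e^*\rangle^2\le400M$. In that case, at most $0.1M$ indices have $|\langle v_j,e^*\rangle|>64$.

Assume this event, small noises, fewer than $J$ exposures, and the conclusion of Lemma 8. Together they have probability at least $0.96$. Suppose a first failed critical test $(x,r)$ exists. Then $\Pi_Ex$ lies in the span of $q_1,\dots,q_J$. By (6), at least $0.7M$ indices satisfy
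$$|\langle v_j,x\rangle|\ge0.1|\Pi_Ex|-64|x^\perp|\ge0.1|x|-65|x^\perp|\ge(C_0/20-13000)r\ge r.$$
Thus $F(x,r)\ge0.7$ and the test fires, a contradiction.

**Overestimates.** Define
$$Z(x)=\frac1M\sum_j\big(\gamma|\langle u_j,x\rangle|+|\langle v_j,x\rangle|\big).$$
With small noise, a firing test has $Z(x)/r\ge F(x,r)\ge0.4$. The answer is therefore at most $2.5C_0Z(x)$. For fixed $x$, we have $\mathbb EZ(x)\le2\gamma|x|$. Markov's inequality gives an answer at most $C\gamma|x|$ with probability $0.98$.

For adaptive queries, let $e$ be the direction of the query that maximizes $b_t(x_t)/|x_t|$. It is a function of $\tau$. Apply (8), comparing with the law under which $(U,V)$ is independent of $\tau$. Lemma 7 gives
$$\mathbb E\sum_j\big(\langle u_j,e\rangle^2+\langle v_j,e\rangle^2\big)\le4\varepsilon\gamma^2M+4M\le8\gamma^2M.$$
By Markov's inequality and Cauchy–Schwarz, $Z(e)\le40\gamma^2$ with probability at least $0.99$. Both adaptive inequalities therefore hold with probability at least $0.95$.

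**Storage.** In the original coordinates, each regressor has expected squared norm at most $d$. All have norm at most $20\sqrt{Md}$, except with probability $0.005$. Round each to Euclidean accuracy $\eta$.

Every test mean changes by at most $2\gamma C_0\sqrt T\eta$. The law of the transcript thus changes in total variation by at most
$$0.005+2N\gamma C_0\sqrt T\eta/s.$$
For $\eta=(MT)^{-C}$, this is at most $0.01$. The guarantees are events determined by the transcript, so they retain probability at least $0.9$. Each coordinate takes $O(\log(dMT))$ bits. ∎

### B.3 Regret bound

*Proof of Corollary 4.* Run $R=O(\log(T/\delta))$ independent copies of Algorithm 1, and use their median answer as $b$. Say that a copy fails if it violates the two-sided bound of Theorem 2.

Given their transcripts, the copies remain independent. For any set of copies, the product of the largest conditional failure probabilities attainable against each is therefore a supermartingale. Hence a given set of $j$ copies all fail with probability at most $0.1^j$. The median fails with probability at most $2^R0.1^{R/2}\le\delta/(2T)$.

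Let $Q$ be the largest integer allowed by Theorem 2. At the start of an epoch, recompute the ridge estimate $\hat\theta$ and redraw the regressors. Play the action maximizing $\langle x,\hat\theta\rangle+\beta b(x)$. End the epoch after $\lfloor Q/A\rfloor$ rounds, or as soon as the squared bonuses of its played actions sum to more than one.

By Abbasi-Yadkori et al. (2011), for $\beta=\tilde O(\sqrt d)$, the bound $|\langle x,\hat\theta-\theta^*\rangle|\le\beta\,\mathrm{wid}(x)$ holds for all $x$ at all epoch starts, with probability $1-\delta/2$. Assume this event, and that no median fails. Optimism bounds the regret of round $t$ by $2\beta b(x_t)$.

Before each play, the current covariance satisfies $\Sigma_t\preceq2\Sigma$, where $\Sigma$ is the covariance at the start of the epoch. The elliptical potential lemma then gives
$$\sum_{t\le T}b(x_t)^2\le C\gamma^4\sum_{t\le T}x_t^\top\Sigma_t^{-1}x_t=O\big(\gamma^4d\log(1+T)\big).$$
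This bounds the number of epochs ended by the second rule. At most $2AT/Q$ end by the first. Cauchy–Schwarz gives the regret bound. ∎
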